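\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\opt}{OPT}
\newcommand{\Freeze}{\textnormal{\textsc{Freeze-ISK}}}
\newcommand{\Greedy}{\textnormal{\textsc{Greedy-ISK}}}
\newcommand{\RandISK}{\textnormal{\textsc{Rand-ISK}}}
\newcommand{\DetISK}{\textnormal{\textsc{Det-ISK}}}

\title{One Frozen Price:\\ A Short Proof for Budgeted Mechanism Design\\ on Independence Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer with a budget and additive values wants to purchase an independent set of an independence system, whose elements are agents with private costs. Amanatidis, Birmpas and Markakis showed that any deterministic $\rho$-approximation algorithm for the unbudgeted problem yields two truthful, budget feasible mechanisms: a randomized one with ratio $2\rho+1$ and a deterministic one with ratio $2\rho+2$. We give a short, self-contained proof that obtains both guarantees from a single \emph{deterministic} mechanism with ratio $2\rho+1$. The mechanism is a descending price auction in which the price of at most one agent is frozen, and it runs in polynomial time whenever the given algorithm does. In particular, we obtain deterministic polynomial time $3$-approximations for matchings and for matroids.
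\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider procurement auctions in which the payments must fit within a budget $B$. Every agent has a public value and a private cost, and the sets of agents that may be hired together form an independence system, such as the matchings of a graph. The buyer needs a truthful mechanism whose outcome is nearly as valuable as the best independent set of total cost at most $B$. This problem is known as \emph{Independence System Knapsack}.

The main theorem of Amanatidis, Birmpas and Markakis \cite{ABM16} reduces this task to the purely algorithmic problem without a budget. Given a deterministic $\rho$-approximation algorithm for the latter, it provides a randomized $(2\rho+1)$-approximate mechanism and a deterministic $(2\rho+2)$-approximate one. Their proof starts from a greedy rule. It shows that the rule is monotone, invokes Myerson's characterization \cite{Myerson81}, bounds the threshold payments, and bounds the optimum up to an additive error. The error is then absorbed by combining the rule with the most valuable agent, once by a lottery and once by a comparison. The comparison needs the further fact that a winner cannot change the winning set and still win.
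\medskip

\noindent{\bf Contribution:}
We replace this scheme by one mechanism and two short lemmata, which use no outside result (Section \ref{sub:freeze}). Under the same hypothesis, the mechanism is deterministic and has ratio $2\rho+1$, so it gives both guarantees at once. It keeps explicit prices and stops when it can afford them. Budget feasibility is therefore its stopping rule, and truthfulness follows from the standard argument for descending auctions. The new step is to stop lowering the price of an agent as soon as he is worth half of the current solution. The additive error then never arises, and the lottery and its derandomization are no longer needed.

For matchings and matroids, the deterministic ratio of \cite{ABM16} drops from $4$ to $3$. To our knowledge, the deterministic bound $2\rho+1$ is new for general independence systems. Since the theorem of \cite{ABM16} is phrased in terms of two particular mechanisms, we also derive that literal statement from our proof (Section \ref{sub:original}).
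\medskip

\noindent{\bf Related Work:}
Budget feasible mechanisms were introduced by Singer \cite{Singer10}. For plain Knapsack, where every set is independent, Chen et al.~\cite{CGL11} obtained ratio $3$ with randomization and $2+\sqrt2$ without it. The idea of lowering a common price per unit of value appears in Anari et al.~\cite{AGN14} and Goel et al.~\cite{GNS14}. From \cite{ABM16} we take the recomputation of an unbudgeted solution after every removal, and the splitting of the optimum into removed and surviving agents. Leonardi et al.~\cite{LMSZ17} analyze a similar rule, with deterministic ratio $4$ for matroids and $3\rho+1$ for matroid intersections. The recent deterministic $3.796$-approximation of Han and Lu \cite{HL26} for monotone submodular valuations covers matroids, but not matchings.

Closest to our freezing step is the deterministic $3$-approximation of Gravin et al.~\cite{GJLZ20} for plain Knapsack. After a pruning stage, they choose among three branches. In one of them the most valuable survivor is offered a specially tuned price, the others share the remaining budget, and the costs of those who decline sharpen the bound on the optimum. We borrow this idea of treating one agent separately, but need neither the branches nor the tuned price. Our truthfulness argument is the usual one for the clock auctions of Milgrom and Segal \cite{MS20}. Such auctions were used in the budgeted setting by Balkanski et al.~\cite{BGGST22}, who also exempt some agents from price reductions in order to secure their value.

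\section{Definitions and Notation}
\label{sec:defs}

Let $U=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a public value $v_i$ and a private cost $c_i\ge0$. For a vector $x$ and a set $S\subseteq U$ we write $x(S)=\sum_{i\in S}x_i$. An \emph{independence system} on $U$ is a nonempty family of subsets of $U$, called \emph{independent}, that is closed under taking subsets.
\medskip

\noindent\emph{Independence System Knapsack.} Given an independence system and a budget $B>0$, maximize $v(S)$ over the independent sets $S$ with $c(S)\le B$.
\medskip

We denote the maximum by $\opt$. After discarding useless agents, we may assume that every $v_i$ is positive and every singleton is independent.

Throughout, $f$ is a deterministic $\rho$-approximation algorithm for the unbudgeted problem, where $\rho\ge1$ may depend on the size of the instance. That is, for every $A\subseteq U$ it returns, without reading any cost, an independent set $f(A)\subseteq A$ such that $v(S)\le\rho\cdot v(f(A))$ for all independent $S\subseteq A$. We let $g(A)$ be the more valuable of $f(A)$ and the best singleton in $A$, with $g(\emptyset)=\emptyset$.
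\medskip

\noindent{\bf Mechanism Design.}
A mechanism receives a bid $b_i\ge0$ from every agent, selects an independent set of winners, and pays each winner $i$ an amount $p_i$. A winner's utility is $p_i-c_i$. The other agents are not paid and have utility $0$.

\begin{definition}
A deterministic mechanism is
\begin{enumerate}
\item \emph{truthful}, if bidding $c_i$ maximizes the utility of each agent $i$, whatever the others bid;
\item \emph{individually rational}, if every winner is paid at least his bid;
\item \emph{budget feasible}, if the payments always sum to at most $B$;
\item \emph{$\alpha$-approximate}, if under truthful bids the winners have total value at least $\opt/\alpha$.
\end{enumerate}
\end{definition}

A randomized mechanism is required to be a distribution over deterministic mechanisms with the first three properties, and its value is measured in expectation. Deterministic mechanisms are thus a special case.

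\section{Descending Prices on Independence Systems}
\label{sec:main}

\subsection{One Mechanism for Both Guarantees}
\label{sub:freeze}

The mechanism maintains a set $A$ of \emph{active} agents, a tentative solution $M\subseteq A$, and a \emph{rate} $r$. The price of agent $i$ is $p_i=r\cdot v_i$, and it falls together with $r$. While $M$ is too expensive we lower the rate, and we remove agents, one at a time, as their prices reach their bids.

The only danger is that a single removal destroys most of the value of $M$. To prevent this, the mechanism may \emph{freeze} one agent. His price no longer follows the rate, and he is never removed. Ties go to the agent of smallest index, or to the set listed first.
\medskip

\begin{algorithm}[H]
\DontPrintSemicolon
\NoCaptionOfAlgo
Set $A=\{i \mid b_i\le B\}$, $M=g(A)$ and $r=B/\min_{i\in U}v_i$\label{line:init}\;
\While{$p(M)>B$}{
  \If{\textnormal{nobody is frozen and} $v(M)\le 2\max_{i\in A}v_i$\label{line:test}}{
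    Freeze a most valuable agent $a\in A$ at the price $p_a=\min\{B,\,r v_a\}$\label{line:freeze}\;
  }
  Lower $r$ (possibly by $0$) until $p(M)=B$, or $p_j=b_j$ for some unfrozen $j\in A$\label{line:lower}\;
  \If{$p(M)>B$}{
    Remove $j$ from $A$, and let $M$ be the more valuable of $M\setminus\{j\}$ and $g(A)$\label{line:remove}\;
  }
}
\Return $M$, paying $p_i$ to each $i\in M$\;
\caption{\textsc{Freeze-ISK}$(U,v,b,B,f)$}
\end{algorithm}
\medskip

Line \ref{line:lower} starts with $p(M)\ge B$, because freezing can change a price only to $B$. At $r=0$ we would have $p(M)\le B$. So the line does stop, at some $r\ge0$ with $p(M)\ge B$. Note also that $M$ is always independent and $v(M)\ge v(g(A))$. Hence, throughout the run,
\begin{equation}
\label{eq:inv}
v_i\le v(M)\ \text{ for all } i\in A,
\qquad
v(S)\le\rho\cdot v(M)\ \text{ for all independent } S\subseteq A .
\end{equation}

\begin{lemma}
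\label{lem:truthful}
\Freeze{} is budget feasible, individually rational, and truthful.
\end{lemma}

\begin{proof}
The loop ends only when $p(M)\le B$, and the price of an active agent is never below his bid. This gives the first two properties.

For truthfulness, fix the bids of everyone but $i$. If no bid makes $i$ win, there is nothing to prove. Otherwise, take a run in which he wins, and let $\pi\le B$ be his payment. Prices never rise, so his price is at least $\pi$ throughout this run. Now let him bid any $b_i$. A bid affects the mechanism only by causing the removal of its owner, so the new run agrees with the old one for as long as $i$ is active. If he is never removed, he again wins at the price $\pi$, and $b_i\le\pi$. If he is removed, then $b_i$ exceeds $B$ or equals his current price, so $b_i\ge\pi$. Thus $i$ faces a take-it-or-leave-it offer of $\pi$, and bidding $c_i$ is optimal.
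\end{proof}

It remains to bound the optimum. We look at two moments only: the freeze and the last iteration.

\begin{lemma}
\label{lem:ratio}
Under truthful bids, the output of \Freeze{} has value at least $\opt/(2\rho+1)$.
\end{lemma}

\begin{proof}
Let $w$ be the value of the output, and let $s$ and $A$ be the final rate and the final active set. If the loop is never entered, then $\opt\le\rho w$ by \eqref{eq:inv}, so assume that it is entered.

If an agent $a$ is frozen, let $t\ge s$ and $F\supseteq A$ be the rate and the active set at that moment. Since $a$ stays active, $v_a\le w$. By \eqref{eq:inv} and line \ref{line:test}, every independent subset of $F$ has value at most $2\rho v_a\le2\rho w$. If nobody is frozen, put $t=s$ and $F=A$; all terms below with the factor $t-s$ then vanish.

Let $N$ be the tentative solution at the start of the last iteration. We claim that $v(N)\le2w$. If that iteration removes nobody, then $N$ is the output. If it removes $j$, then $v(N)\le w+v_j$ by line \ref{line:remove}. Here $v_j\le v_a\le w$ if somebody is frozen, and $v_j<v(N)/2$ by line \ref{line:test} otherwise, so the claim holds. The final prices of $N$ sum to at least $B$, and therefore
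\begin{equation}
\label{eq:budget}
B\ \le\ s\cdot v(N)+(t-s)\,v_a\ \le\ (t+s)\,w .
\end{equation}
In particular, $t>0$.

Now let $S$ be an optimal solution. None of its agents is discarded in line \ref{line:init}, and an agent removed at rate $r$ has $c_i=rv_i$. So $c_i\ge t v_i$ on $S\setminus F$, and $c_i\ge s v_i$ on $S\setminus A$. Comparing the two sides agent by agent, we get
\begin{equation}
\label{eq:split}
t\cdot v(S)\ \le\ c(S)+(t-s)\cdot v(S\cap F)+s\cdot v(S\cap A).
\end{equation}
We have bounded each term on the right, and since $\rho\ge1$,
\[
t\cdot\opt\ \le\ (t+s)\,w+(t-s)\cdot2\rho w+s\cdot\rho w\ \le\ (2\rho+1)\,t\,w . \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
Given a deterministic $\rho$-approximation algorithm $f$ for the unbudgeted problem, \Freeze{} is a deterministic, truthful, individually rational, budget feasible, $(2\rho+1)$-approximate mechanism for Independence System Knapsack. It runs in polynomial time if $f$ does. In particular, it meets both the randomized guarantee $2\rho+1$ and the deterministic guarantee $2\rho+2$ of \cite{ABM16}.
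\end{theorem}

\begin{proof}
By Lemmata \ref{lem:truthful} and \ref{lem:ratio}, only the running time is left. Every iteration but the last removes an agent, and $f$ is called at most $n+1$ times. If line \ref{line:lower} changes the rate, the new rate is the larger of two numbers: the root of the linear equation $p(M)=B$, and the highest ratio $b_j/v_j$ of an unfrozen active agent.
\end{proof}

This completes the proof of the main result. To apply it, recall that a maximum weight independent set can be found in polynomial time for matchings \cite{Edmonds65} and, greedily, for matroids. For weighted $k$-dimensional matching with $k\ge3$, Chan and Lau \cite{CL12} give a polynomial time $(k-1)$-approximation.

\begin{corollary}
There are deterministic, truthful, individually rational, budget feasible mechanisms for Independence System Knapsack with
\begin{enumerate}
\item[\emph{(i)}] ratio $3$, in polynomial time, for matchings, for forests, and for matroids with a polynomial time independence oracle;
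\item[\emph{(ii)}] ratio $3$ for every independence system, if running time is unrestricted;
\item[\emph{(iii)}] ratio $2k-1$, in polynomial time, for $k$-dimensional matchings with $k\ge3$.
\end{enumerate}
\end{corollary}

\begin{rem}
For $\rho=1$ the analysis is tight. Take plain Knapsack with $B=2$, values $(1,\,1,\,1-3\epsilon)$ and costs $(0,\,1+\epsilon,\,1-\epsilon)$, for a small $\epsilon>0$. The mechanism removes agent $3$, freezes agent $1$ at a price above $1$, and then removes agent $2$. It obtains value $1$, whereas $\opt=3-3\epsilon$.
\end{rem}

\subsection{Recovering the Original Mechanisms}
\label{sub:original}

This subsection is not needed for Theorem \ref{thm:main}. It shows that our argument, with the freeze switched off, also covers the particular mechanisms named in \cite{ABM16}.

Their rule \Greedy{} starts from $A=\{i\mid b_i\le B\}$. It repeatedly takes an agent $j\in A$ of highest ratio $b_j/v_j$, and removes him if $v(f(A))\cdot b_j/v_j>B$. Otherwise it returns $f(A)$. Let $i^*$ be a most valuable agent among those bidding at most $B$; if there is none, nobody wins. \RandISK{} returns $i^*$ with probability $1/(2\rho+1)$, and otherwise runs \Greedy{}. \DetISK{} returns the more valuable of $\{i^*\}$ and the output of \Greedy{} on $U\setminus\{i^*\}$. Each winner is paid his threshold, that is, the supremum of his winning bids.

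\begin{proposition}[Amanatidis et al.~\cite{ABM16}]
For $f$ as in Theorem \ref{thm:main}, \RandISK{} and \DetISK{} are truthful, individually rational and budget feasible, with ratios $2\rho+1$ and $2\rho+2$ respectively. They run in polynomial time if $f$ does.
\end{proposition}

\begin{proof}
Delete lines \ref{line:test}--\ref{line:freeze} of \Freeze{}, and set $M=f(A)$ in lines \ref{line:init} and \ref{line:remove}. The falling rate first reaches an agent $j$ of highest ratio, and he is removed exactly when $v(M)\cdot b_j/v_j>B$. So this is \Greedy{}. When $i^*$ is chosen by the lottery or by the comparison, let his price be $B$. In \DetISK{}, and in both outcomes of the lottery, a bid still acts only by causing the removal of its owner. Hence the proof of Lemma \ref{lem:truthful} applies, and it also shows that the prices paid are the thresholds. The running time is bounded as before.

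Define $w$, $s$ and $N$ for \Greedy{} as in Lemma \ref{lem:ratio}. At most one agent of $N$ is removed, so $v(N)\le\rho w+v_{i^*}$. Using $B\le s\cdot v(N)$ and \eqref{eq:split} with $t=s$, we get
\[
\opt\ \le\ B/s+\rho w\ \le\ 2\rho w+v_{i^*}.
\]
The resulting bound also holds if the loop is never entered, since then $\opt\le\rho w$. Its right-hand side is $2\rho+1$ times the expected value of \RandISK{}. If $w'$ is the value of \Greedy{} on $U\setminus\{i^*\}$, the same bound gives $\opt-v_{i^*}\le2\rho w'+v_{i^*}$. Hence $\opt\le(2\rho+2)\max\{w',v_{i^*}\}$, which is the claim for \DetISK{}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Freezing one price lets a single deterministic auction deliver both guarantees of \cite{ABM16}. Two gaps remain even when $f$ is exact. For deterministic mechanisms, the best lower bound we know is $1+\sqrt2$ \cite{CGL11}, against our upper bound of $3$. For randomized mechanisms, the optimal ratio for plain Knapsack is $2$ \cite{CGL11,GJLZ20}, and we do not know whether it can be attained on every independence system.

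\begin{thebibliography}{99}

\bibitem{ABM16}
G.~Amanatidis, G.~Birmpas, and E.~Markakis.
Coverage, matching, and beyond: New results on budgeted mechanism design.
In \emph{WINE}, 2016. arXiv:1610.00901.

\bibitem{AGN14}
N.~Anari, G.~Goel, and A.~Nikzad.
Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets.
In \emph{FOCS}, pages 266--275, 2014.

\bibitem{BGGST22}
E.~Balkanski, P.~Garimidi, V.~Gkatzelis, D.~Schoepflin, and X.~Tan.
Deterministic budget-feasible clock auctions.
In \emph{SODA}, pages 2940--2963, 2022.

\bibitem{CL12}
Y.~H. Chan and L.~C. Lau.
On linear and semidefinite programming relaxations for hypergraph matching.
\emph{Mathematical Programming}, 135:123--148, 2012.

\bibitem{CGL11}
N.~Chen, N.~Gravin, and P.~Lu.
On the approximability of budget feasible mechanisms.
In \emph{SODA}, pages 685--699, 2011.

\bibitem{Edmonds65}
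J.~Edmonds.
Maximum matching and a polyhedron with $0,1$-vertices.
\emph{Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.

\bibitem{GNS14}
G.~Goel, A.~Nikzad, and A.~Singla.
Mechanism design for crowdsourcing markets with heterogeneous tasks.
In \emph{HCOMP}, pages 77--86, 2014.

\bibitem{GJLZ20}
N.~Gravin, Y.~Jin, P.~Lu, and C.~Zhang.
Optimal budget-feasible mechanisms for additive valuations.
\emph{ACM Transactions on Economics and Computation}, 8(4):21:1--21:15, 2020.

\bibitem{HL26}
K.~Han and P.~Lu.
Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time.
arXiv:2612.47310, 2026.

\bibitem{LMSZ17}
S.~Leonardi, G.~Monaco, P.~Sankowski, and Q.~Zhang.
Budget feasible mechanisms on matroids.
In \emph{IPCO}, 2017. arXiv:1612.03150.

\bibitem{MS20}
P.~Milgrom and I.~Segal.
Clock auctions and radio spectrum reallocation.
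\emph{Journal of Political Economy}, 128(1):1--31, 2020.

\bibitem{Myerson81}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{Singer10}
Y.~Singer.
Budget feasible mechanisms.
In \emph{FOCS}, pages 765--774, 2010.

\end{thebibliography}

\end{document}
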